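\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Cube-Root Lower Bound for Error-Free Termination and Firing Squad Synchronization on Bandwidth-Limited Directed Networks of Unknown Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a polynomial lower bound on the time needed to terminate a distributed algorithm over one-way links. Suppose that $n$ agents exchange $b$-bit messages, with $b$ at most a small constant times $n/\log^3 n$, and are given no bound on the network diameter. Every method that never terminates early needs $\Omega((n/b)^{1/3})$ iterations on some static network of degree two and diameter $O(\log n)$, even when all local termination criteria hold from the start. The bound covers deterministic and zero-error randomized methods whose agents have unique identifiers and unlimited memory and know $n$ and their own degrees. It follows that the $n$-bit termination vector of Alkhraijah and Molzahn has optimal size, up to polylogarithmic factors, among such methods with polylogarithmic delay on these networks. It also follows that firing squad synchronization of directed networks of finite automata takes $\Omega(n^{1/3})$ steps at logarithmic diameter. Thus no solution of that problem runs in time polynomial in the diameter.
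\end{abstract}

\begin{IEEEkeywords}
Directed Networks, Distributed Optimization, Firing Squad Synchronization, Lower Bounds, Termination Criteria.
\end{IEEEkeywords}

\section{Introduction}
Agents that run a distributed optimization algorithm must decide when to stop, although each of them sees only its own residuals. Alkhraijah and Molzahn~\cite{AM} ask for methods that stop all agents at the same iteration, never stop early, need little prior knowledge, and work on any topology. Their method, stated for undirected networks, has a delay equal to the network diameter. It uses two resources: every agent is told the diameter, and every message carries a vector with one bit for each of the $n$ agents.

On undirected networks both resources can be avoided, because an agent can acknowledge a message over the link that delivered it. Links may, however, work in one direction only, by design or after a failure. On such networks either resource alone still gives a delay proportional to the diameter (Section~\ref{sec:either}). This paper asks whether both can be removed.

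There is reason to expect that they can. The information to be collected is a conjunction of bits, which can be flooded with no concern for duplicates. Moreover, agents that know their out-degrees can split and count conserved credits, as in~\cite{Mattern}, so a missing part of the network seems bound to leave a deficit. We show that the answer is nevertheless negative for methods that never terminate early.

\subsection{Related Work}
Counter methods~\cite{SSP} and max--min consensus tests~\cite{YS} stop an iterative computation with short messages when a bound on the diameter is available.

Simultaneous termination without such a bound is studied as the \emph{firing squad synchronization problem}. For undirected networks, finite automata solve it in time proportional to the diameter $D$~\cite{NH}. For strongly connected directed networks of bounded degree, Even, Litman, and Winkler gave an $O(n^2)$ solution~\cite{ELW}, and Ostrovsky and Wilkerson improved it to $O(nD)$ in 1995~\cite{OW}.

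The closest work to ours is by Goldstein and Meyer~\cite{GM}. They show that the directed problem is time-equivalent to broadcast with acknowledgment, which they call \emph{wake up and report}, and they prove an $\Omega(D)$ lower bound. We know of no published lower bound of larger order. Reference~\cite{GK} shows that a minimal-time solution would yield a very fast sequential algorithm for the diameter. Reference~\cite{Goldstein} proves an $\Omega(n\log n)$ bound for mapping the whole network by counting the possible outputs, an argument that does not apply to a one-bit task.

For networks whose links change over time, Yu, Zhao, and Jahja~\cite{YZJ} prove that an unknown diameter has a polynomial cost; see also~\cite{CBM,DV} on synchronization and termination in such networks. Our networks are static and free of faults.

Two tools in our proof are borrowed. The first is the restriction of a dense set to a blockwise dense one~\cite{GLMWZ}. The second is the spread lemma from the study of sunflowers~\cite{ALWZ,FKNP}, which we prove in the required form by adapting the argument of~\cite{MNSZ}. The two were combined for communication lifting theorems in~\cite{LMMPZ}. The network construction and its use with these tools are the new parts of the proof.

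\subsection{Contributions}
For static directed networks with $b$-bit messages and no known diameter bound, this paper:
\begin{itemize}
\item Proves that methods that never terminate early need $\Omega\big((nD/(b\log n))^{1/3}\big)$ iterations on some network of diameter at most $D$, for $D$ between constant multiples of $\log n$ and $\sqrt{n/(b\log n)}$ (Theorem~\ref{thm:main}),
\item Proves that firing squad synchronization and wake up and report take $\Omega(n^{1/3})$ steps on some networks of deterministic finite automata with diameter $O(\log n)$, which is exponentially more than on undirected networks (Theorem~\ref{thm:fssp}), and
\item Shows that messages of about $n$ bits, up to polylogarithmic factors, are necessary and sufficient for error-free termination with polylogarithmic delay at logarithmic diameter (Corollary~\ref{cor:vector} and Proposition~P6).
\end{itemize}
The lower bounds do not cover methods that may terminate early with positive probability.

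\subsection{Organization}
Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:networks} constructs the networks, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:cons} derives its consequences. Section~\ref{sec:remarks} discusses the assumptions, and Section~\ref{sec:conclusion} concludes.

\section{Distributed Termination Problem}\label{sec:problem}
This section fixes the notation and the model.

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$ and $r=\lceil\log_2 n\rceil$. A \emph{network} is a strongly connected directed graph on the agents $\mathcal A=[n]$, without loops or parallel links. Each agent numbers its incoming links and its outgoing links from $0$; these numbers are its \emph{in-ports} and \emph{out-ports}. A network has \emph{degree two} if all in-degrees and out-degrees are at most two. The length of a shortest directed path from $i$ to $j$ is $d(i,j)$, and the diameter is $\max_{i,j}d(i,j)$.

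\subsection{Problem Statement and Definitions}
At iteration $t\ge1$, agent $i$ reads a local bit $B_i^t$ and the messages sent to it at iteration $t-1$. It then sends messages and may terminate. The first two definitions follow~\cite{AM}.

\begin{definition}[D1]
\emph{Termination criteria}: The bit $B_i^t$ is nondecreasing in $t$ and equals one when the local criterion of agent $i$ holds. The first iteration at which all these bits equal one is $T_G$.
\end{definition}

\begin{definition}[D2]
\emph{Early and appropriate termination}: Termination is early if some agent terminates before iteration $T_G$. It is appropriate if all agents terminate at one common iteration that is not before $T_G$.
\end{definition}

We make three assumptions.

\begin{assumption}[A1]
The network is static and synchronous, and all agents and links are reliable.
\end{assumption}

\begin{assumption}[A2]
Each agent knows $n$, its own identifier, and its in-degree and out-degree. It has no other prior knowledge of the network. Its memory and computation are unlimited.
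\end{assumption}

\begin{assumption}[A3]
At each iteration, each link carries one of $2^b$ symbols, where $b\ge1$ is an integer. An agent may send different symbols on different links. Silence counts as a symbol.
\end{assumption}

A randomized method is a deterministic method selected by a random seed. All agents may see the whole seed, so this includes both private and shared coins.

\begin{definition}[D3]
\emph{Error-free method}: For every network of degree two and every choice of the bits $B_i^t$, early termination has probability zero.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n$, $b$, and $D$ be positive integers with $n\ge2$,
\begin{equation}\label{eq:range}
D\ge300r,\qquad\text{and}\qquad 100\,r\,b\,D^2\le n .
\end{equation}
There is an integer
\begin{equation}\label{eq:T}
T\ge\frac1{31}\left(\frac{nD}{rb}\right)^{1/3}
\end{equation}
with the following property. For every error-free method under Assumptions A1--A3, there is a network of degree two and diameter at most $D$ on which, when $T_G=1$, agent $1$ terminates within $T$ iterations with probability at most $2^{-T}$.
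\end{theorem}

\noindent The theorem does not require the agents to terminate together. It therefore also applies to methods that do.

\section{Network Construction}\label{sec:networks}
Our networks consist of a fixed backbone and $W$ blocks of agents. Each block is wired as a \emph{ring} or as a \emph{trap}, and $K$ collectors carry information from the blocks to agent $1$.

A ring has many well-separated exits, each leading to a different collector. A network of rings has small diameter. In a trap, all links to collectors leave from one place, and some agents are too far upstream to be heard in time. A collector receives at most one link from each block, and one such link looks the same in both cases. The extra links of the traps will make up exactly for the missing links of the rings, whatever quantities the collectors report.

\subsection{Parameters and Backbone}
Assume \eqref{eq:range} and set
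\begin{gather*}
\lambda=\lfloor D/3\rfloor,\qquad M=\Big\lfloor \big(n/(900\,rb\lambda^2)\big)^{1/3}\Big\rfloor,\\
T=M\lambda,\qquad L=3M,\qquad K=2^h,\qquad W=2KTb,
\end{gather*}
where the integer $h$ is chosen so that $8rL\le K<16rL$. By \eqref{eq:range}, $\lambda\ge100r$ and $M\ge1$. Since $\lambda\ge D/4$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the bound \eqref{eq:T} holds. Since $K<48rM$, we also have
\begin{equation}\label{eq:sizes}
2K+3M\le T,\qquad 9TW<864\,rb\lambda^2M^3<n .
\end{equation}
In particular, $2KW<n$ and $h\le r\le\lambda$. Each block has
\[
N=L(h+\lambda)\le6T
\]
agents. The backbone has the following four parts. All its trees are balanced, with two children at every internal agent.
\begin{itemize}
\item \emph{Collectors.} Collector $k\in[K]$ is a tree directed toward its top, with leaves $(k,w)$ for $w\in[W]$. Leaf $(k,w)$ may receive one link from block $w$, on in-port $1$.
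\item \emph{Joining tree.} A further $K-1$ agents join the tops of the collectors into a single tree, whose top has a link to agent $1$.
\item \emph{Distribution tree.} Agent $1$ has a link to the top of a tree directed toward its $W(L+K)$ leaves. Each leaf has one outgoing link, called a \emph{feed}. Every collector leaf receives a feed on in-port $0$. The other feeds are named $(w,g)$, for $w\in[W]$ and $g\in\mathbb Z_L$, and feed $(w,g)$ enters block $w$.
\item \emph{Hub.} The blocks and the trees use fewer than $WN+6KW\le9TW<n$ agents. The remaining $p\ge1$ agents are identified with $\mathbb Z_p$, with agent $1$ as residue $0$. They have the links $i\to2i$ and $i\to2i+1$, with loops deleted.
\end{itemize}
The hub has degree two and diameter at most $r$. Deleting the loop at residue $0$ frees the two ports that agent $1$ needs for the trees. The identifiers and port numbers of the backbone are fixed once and for all. The remaining identifiers are divided into $W$ fixed sets of size $N$, one for each block. Within a block we refer to them by \emph{labels} in $[N]$.

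\subsection{Rings}
A \emph{station} with \emph{code} $x\in\{0,1\}^h$ has agents $u_0,\ldots,u_{h-1}$ and a directed path $z_0\to\cdots\to z_{\lambda-1}$. Out-port $1-x_j$ of $u_j$ leads to $z_j$. Out-port $x_j$ of $u_j$ leads to $u_{j+1}$ if $j<h-1$, and is the \emph{exit} of the station if $j=h-1$. Agent $u_0$ has an \emph{entrance} on in-port $0$ and a feed on in-port $1$. An agent $z_j$ with two incoming links receives $z_{j-1}$ on in-port $0$.

A \emph{ring} in block $w$ has stations $g\in\mathbb Z_L$. Station $g$ receives feed $(w,g)$, and its agent $z_{\lambda-1}$ has a link to the entrance of station $g+1$. Thus every path through a station, from its $u_0$ to the next $u_0$, has length $\lambda+1$. A ring is specified by:
\begin{itemize}
\item the codes of its $L$ stations,
\item a bijective labeling of its $N$ agents, and
\item an injection $\ell:\mathbb Z_L\to[K]$, where the exit of station $g$ leads to leaf $(\ell(g),w)$.
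\end{itemize}
Let $\mathcal C$ be the set of these specifications. For $c\in\mathcal C^W$, let $G(c)$ be the graph whose block $w$ is the ring $c_w$.

\begin{proposition}[P1]
Every $G(c)$ is a network of degree two with diameter at most $D$.
\end{proposition}

\begin{proof}
The degree bound holds by construction. The distribution tree and the union of the collectors with the joining tree each have fewer than $n$ leaves, and hence depth at most $r$. Agent $1$ therefore reaches the end of every feed in at most $r+2$ steps, and every agent in at most $\lambda+3r$ steps.

In the other direction, each $u_j$ reaches agent $1$ through its station's exit in at most $h+r+1$ steps. Each $z_j$ reaches some $u_0$ in at most $\lambda$ steps. Each agent of the distribution tree reaches some $u_0$ or some collector leaf in at most $r+1$ steps. So every agent reaches agent $1$ in at most $\lambda+3r$ steps. The diameter is at most $2\lambda+6r\le D$.
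\end{proof}

\subsection{Traps}
A \emph{trap} in block $w$, at position $g\in\mathbb Z_L$, has three parts.
\begin{itemize}
\item \emph{Stations.} Stations $g-M,\ldots,g-1$ are chained and fed as in a ring.
\item \emph{Fork.} A complete binary tree with $K-1$ agents is directed away from its top. The top receives station $g-1$ on in-port $0$ and feed $(w,g)$ on in-port $1$. Every agent of the fork has two out-ports. The bottom level therefore has $K$ exits, each named by the sequence $x\in\{0,1\}^h$ of out-ports that leads to it.
\item \emph{Drain.} The remaining $H=2M(h+\lambda)-K+1$ agents form a path $f_1\to\cdots\to f_H$. Agent $f_H$ has a link to the entrance of station $g-M$.
\end{itemize}
The \emph{layout} of a trap consists of $g$, the $M$ codes, a bijective labeling of the $N$ agents, and a bijection $\pi:[K]\to\{0,1\}^h$.

A trap is specified by its layout and a set $J\subseteq[K]$. For $k\in J$, exit $\pi(k)$ of the fork leads to leaf $(k,w)$. The links still without an endpoint are the other exits of the fork, the $M$ exits of the stations, and the $2M-1$ unused feeds. There are at most $K+3M-1$ of them. We attach them to distinct agents among $f_2,\ldots,f_{K+3M}$.

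An \emph{assembly} is a graph in which every block is a ring or a trap. We order its traps cyclically and add a link from $f_H$ of each trap to $f_1$ of the next. The ports of the drain agents are numbered arbitrarily.

\begin{proposition}[P2]
Suppose that some trap of an assembly has $J\ne\emptyset$. Then the assembly is a network of degree two, and it has an agent $f$ with $d(1,f)>T$ and $d(f,1)>T$.
\end{proposition}

\begin{proof}
The degree bound holds by construction. Agent $1$ reaches the backbone, all stations, and all forks as before. It reaches each $f_H$ through an unused feed, and then each $f_1$ through the cyclic links.

Conversely, every drain agent reaches every other drain. It therefore reaches the fork of a trap with $J\ne\emptyset$, and then agent $1$. Every other agent of a block reaches an exit, which leads to a collector or a drain. Every agent of the distribution tree reaches a block or a collector. Hence the assembly is strongly connected.

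Let $f$ be the agent $f_H$ of any trap. A path from agent $1$ to $f$ must contain $f_{K+3M},\ldots,f_H$. By \eqref{eq:sizes}, this part has length $H-K-3M>2T-2K-3M\ge T$. A path from $f$ to agent $1$ can leave the traps only through a fork. To get from a drain to a fork it must cross $M$ stations, which takes $M(\lambda+1)>T$ steps.
\end{proof}

\subsection{Views}
The next definition records everything about a block that can affect one of its exits within $T$ iterations.

\begin{definition}[D4]
\emph{View}: The view of the exit of station $g$ in a ring consists of the position $g$, the codes of stations $g-M,\ldots,g$, the labels of all agents of stations $g-M,\ldots,g-1$, and the labels of $u_0,\ldots,u_{h-1}$ in station $g$. The view of exit $x$ of a fork is defined in the same way, with $x$ as the last code and the $h$ fork agents leading to that exit as $u_0,\ldots,u_{h-1}$.
\end{definition}

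Let $\Sigma$ be the set of all views, that is, of all choices of a position, codes, and distinct labels. In an assembly, collector $k$ \emph{hears} the pair $(w,a)$ if leaf $(k,w)$ receives an exit with view $a$. It hears at most one pair for each $w$.

We need two facts, which hold for all $k\in[K]$ and $a\in\Sigma$. For a uniformly random ring in block $w$,
\begin{equation}\label{eq:ring}
\Pr[\text{collector $k$ hears }(w,a)]=\frac{L}{K|\Sigma|}.
\end{equation}
Indeed, if $a$ has position $g$, then $\ell(g)=k$ with probability $1/K$. Independently, the view of that exit is uniform among the $|\Sigma|/L$ views with position $g$. For a uniformly random trap layout,
\begin{equation}\label{eq:trap}
\Pr[\text{exit $\pi(k)$ has view }a]=\frac1{|\Sigma|}.
\end{equation}
Indeed, the position, the codes, and $\pi(k)$ are independent and uniform. Given them, the labels in the view form a uniform sequence of distinct labels.

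\section{Proof of the Lower Bound}\label{sec:proof}
We use three more propositions. The first combines collectors from different executions. The second shows that random traps can supply each collector with a suitable input. The third finds a set of executions to which both apply.

Until the proof of Theorem~\ref{thm:main}, fix a deterministic method and let all $B_i^t$ equal one. The \emph{report} of an assembly is $y=(y_1,\ldots,y_K)$, where $y_k$ lists the messages that the top of collector $k$ sends in iterations $1,\ldots,T$. There are at most $2^{KTb}$ reports. The only links that enter the union of the joining tree and the hub come from the tops of the collectors. Hence the report determines everything that agent $1$ receives and does in these iterations.

\subsection{Combining Executions}

\begin{proposition}[P3]
Let $G_1,\ldots,G_K$ be assemblies with the same report $y$. Let $G'$ be an assembly in which each collector $k$ hears the same set as in $G_k$. Then $G'$ has report $y$.
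\end{proposition}

\begin{proof}
The report $y$ determines the sequence $\sigma$ that agent $1$ sends to the distribution tree in iterations $1,\ldots,T$. Consider the execution on $G'$ in which this link is forced to carry $\sigma$. Every feed then carries the same messages as in every $G_k$.

Suppose that collector $k$ hears $(w,a)$, and let $Q$ be the set of agents whose labels appear in $a$. In $G'$ and in $G_k$, these agents have the same identifiers, the same degrees, the same links and ports among themselves, and the same feeds. The only other link that enters $Q$ is the entrance of its first station. A difference on this link travels through $Q$ by at most one link per iteration, and it must cross $M(\lambda+1)>T$ links to reach the exit in question. So that exit carries the same messages in both executions through iteration $T$.

All inputs and degrees in collector $k$ therefore agree with those in $G_k$, and its top sends $y_k$. This holds for every $k$, so the messages that agent $1$ would itself send are $\sigma$. The forced execution thus follows the rules of the method through iteration $T$, and is the true execution on $G'$.
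\end{proof}

\subsection{Supplying a Collector}

\begin{proposition}[P4]
Let $\mathcal W\subseteq[W]$. Let $X$ be a random subset of $\mathcal W\times\Sigma$ with at most one pair for each $w$, and suppose that
\begin{equation}\label{eq:spread}
\Pr[A\subseteq X]\le(4r|\Sigma|)^{-|A|}\quad\text{for all }A\subseteq\mathcal W\times\Sigma .
\end{equation}
Let $a_w$, for $w\in\mathcal W$, be independent and uniform in $\Sigma$. With probability at least $1-2^{-r}W$, the set $\{(w,a_w):w\in\mathcal W\}$ contains a set in the support of $X$.
\end{proposition}

This is a form of the spread lemma~\cite{ALWZ,FKNP}. We use the resampling idea of~\cite{MNSZ} to halve the uncovered part of $X$ in each of $r$ steps.

\begin{proof}
Put $q=1/(r|\Sigma|)$ and let $\mu$ be the law of $X$. Let $S$ be independent of $X$ and contain each pair independently with probability $q$, and let $\nu$ be the law of $S$. Put $Z=X\cup S$. Then
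\[
\Pr[Z=z\mid X=x]=\nu(z)\,q^{-|x|}\,\mathbf 1[x\subseteq z].
\]
Hence $\Pr[Z=z]=\nu(z)\Lambda(z)$, where $\Lambda(z)=\sum_{x\subseteq z}\mu(x)q^{-|x|}$.

Draw $X'$ afresh from the conditional law of $X$ given $Z$. For $x,x'$ in the support of $\mu$ and $z\supseteq x\cup x'$, the triple $(X,X',Z)$ equals $(x,x',z)$ with probability
\[
\mu(x)\mu(x')\,\nu(z)\,q^{-|x|-|x'|}/\Lambda(z).
\]
Since $\sum_{z\supseteq x\cup x'}\nu(z)=q^{|x\cup x'|}$, we obtain
\begin{align*}
&\E\big[\Lambda(Z)\,4^{|X\cap X'|}\,2^{-|X|}\big]\\
&\quad=\sum_x\mu(x)2^{-|x|}\sum_{x'}\mu(x')(4/q)^{|x\cap x'|}\\
&\quad\le\sum_x\mu(x)2^{-|x|}\sum_{A\subseteq x}(4/q)^{|A|}\Pr[A\subseteq X]\le1,
\end{align*}
where the last step uses \eqref{eq:spread}. Jensen's inequality gives
\[
\E\log_2\Lambda(Z)+2\,\E|X\cap X'|-\E|X|\le0 .
\]
The first term is the relative entropy of the law of $Z$ with respect to $\nu$, so it is nonnegative. Put $X_1=X'\setminus S$. Since $X'\subseteq X\cup S$, we have $X_1\subseteq X\cap X'$, and so $\E|X_1|\le\E|X|/2$.

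Because $X_1\subseteq X$ and $X$ is independent of $S$, the law of $X_1$ given $S$ again satisfies \eqref{eq:spread}. Also, the union of $S$ with any set in the support of that law contains a set in the support of $X$. We repeat the step on this conditional law with a fresh copy of $S$, for $r$ steps in all. This gives independent copies $S_1,\ldots,S_r$ and a set $X_r$ such that $\E|X_r|\le2^{-r}W$ and $X_r\cup S_1\cup\cdots\cup S_r$ contains a set in the support of $X$. With probability at least $1-2^{-r}W$, the set $X_r$ is empty, and $S^*=S_1\cup\cdots\cup S_r$ itself contains such a set.

The set $S^*$ contains each pair independently with probability at most $1/|\Sigma|$. For one $w$ at a time, replace its pairs with first entry $w$ by the single pair $(w,a_w)$. Condition on the pairs with other first entries. If they contain a set in the support of $X$, the replacement changes nothing. Otherwise, success requires exactly that some pair $(w,a)$ be present with $a$ in a certain set $E\subseteq\Sigma$, because sets in the support have at most one pair for $w$. This has probability at most $|E|/|\Sigma|$ before the replacement and exactly $|E|/|\Sigma|$ after it. So no replacement lowers the probability of success.
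\end{proof}

\subsection{Hiding a Distant Agent}

\begin{proposition}[P5]
Let $\mathcal S\subseteq\mathcal C^W$ satisfy $|\mathcal S|\ge2^{-T}|\mathcal C|^W$. There are $c\in\mathcal S$ and a network $G'$ of degree two such that:
\begin{enumerate}
\item agent $1$ behaves identically in $G(c)$ and $G'$ through iteration $T$, and
\item $G'$ has an agent $f$ with $d(1,f)>T$ and $d(f,1)>T$.
\end{enumerate}
\end{proposition}

We fix a frequent report and keep the rings about which it reveals too much. We then replace all other rings by traps.

\begin{proof}
\emph{Step 1: Fix the report.} Classify each $c\in\mathcal S$ by the report of $G(c)$ and by the number of pairs that each collector hears. There are at most $2^{KTb}(W+1)^K\le2^{KTb+Kr}$ classes. Let $\mathcal R$ be a largest class, and let $y$ be its report. Since $K\ge2$ and $r\le T/100$, we have $T+Kr<KTb$. Therefore
\begin{equation}\label{eq:dense}
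|\mathcal R|>2^{-W}|\mathcal C|^W .
\end{equation}

\emph{Step 2: Fix some rings.} Let $c$ be uniform in $\mathcal R$. Choose $I\subseteq[W]$ of maximum size for which some $\alpha\in\mathcal C^I$ satisfies
\[
\Pr[c_I=\alpha]\ge(2/|\mathcal C|)^{|I|}.
\]
The empty set qualifies. The set $[W]$ does not, by \eqref{eq:dense}. Hence $\mathcal W=[W]\setminus I$ is nonempty. From now on, condition on $c_I=\alpha$. By the maximality of $I$, all $I'\subseteq\mathcal W$ and $\alpha'\in\mathcal C^{I'}$ satisfy
\begin{equation}\label{eq:block}
\Pr[c_{I'}=\alpha']\le(2/|\mathcal C|)^{|I'|}.
\end{equation}

Let $Y_k$ be the set of pairs $(w,a)$ with $w\in\mathcal W$ that collector $k$ hears in $G(c)$. Consider $A\subseteq\mathcal W\times\Sigma$. If two pairs of $A$ have the same first entry, then $\Pr[A\subseteq Y_k]=0$. Otherwise, the event $A\subseteq Y_k$ depends on only $|A|$ rings. Summing \eqref{eq:block} over their values and using \eqref{eq:ring} gives
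\[
\Pr[A\subseteq Y_k]\le\Big(\frac{2L}{K|\Sigma|}\Big)^{|A|}\le(4r|\Sigma|)^{-|A|},
\]
since $K\ge8rL$. Thus every $Y_k$ satisfies \eqref{eq:spread}.

\emph{Step 3: Choose the traps.} Draw independent uniform trap layouts for the blocks $w\in\mathcal W$. Let $a_w^k$ be the view of exit $\pi(k)$ in the layout of block $w$. For each fixed $k$, these views are independent and uniform by \eqref{eq:trap}. We apply Proposition~P4 to each $Y_k$ and take a union bound, using $KW<n\le2^r$. It follows that some choice of layouts admits, for all $k$ at once, sets
\[
Y_k'\subseteq\{(w,a_w^k):w\in\mathcal W\}
\]
with $Y_k'$ in the support of $Y_k$. Fix these layouts and sets. For each $k$, choose $c^k\in\mathcal R$ with $c^k_I=\alpha$ for which $Y_k$ takes the value $Y_k'$.

Let $G'$ be the assembly with ring $\alpha_w$ in each block $w\in I$ and a trap in each block $w\in\mathcal W$. The trap in block $w$ has the chosen layout and the set
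\[
J_w=\{k:(w,a_w^k)\in Y_k'\}.
\]
Collector $k$ hears the same set in $G'$ as in $G(c^k)$. By Proposition~P3, $G'$ has report $y$. This proves the first claim, with any $c\in\mathcal R$.

\emph{Step 4: Check connectivity.} The size of each $Y_k$ is constant, because Step~1 fixed the number of pairs heard and Step~2 fixed the rings in $I$. Every ring has $L$ exits, so $\sum_k|Y_k'|=L|\mathcal W|>0$. Hence some $J_w$ is nonempty. By Proposition~P2, $G'$ is a network of degree two and satisfies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an agent $f$, let $B[f]$ denote the criteria in which $B_f^t=0$ for $t\le T$ and all other bits equal one. Under $B[f]$ we have $T_G=T+1$. There are finitely many pairs of a network of degree two and an agent $f$. So, for almost every seed, the resulting deterministic method terminates early on none of these networks under any $B[f]$.

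Fix such a seed. Let $\mathcal S$ be the set of $c$ for which agent $1$ terminates within $T$ iterations on $G(c)$ when all bits equal one. Suppose that $|\mathcal S|\ge2^{-T}|\mathcal C|^W$, and take $G'$ and $f$ from Proposition~P5. Agent $1$ terminates within $T$ iterations on $G'$. Since $d(f,1)>T$, it also does so under $B[f]$. This is an early termination, which is a contradiction.

Thus $|\mathcal S|<2^{-T}|\mathcal C|^W$ for almost every seed. By averaging, some $c$ belongs to $\mathcal S$ with probability at most $2^{-T}$. By Proposition~P1, $G(c)$ is the required network.
\end{proof}

\section{Consequences}\label{sec:cons}
We now take $D=300r$. Condition \eqref{eq:range} becomes $b\le n/(9\cdot10^6r^3)$, and \eqref{eq:T} gives
\begin{equation}\label{eq:log}
T>\tfrac15\,(n/b)^{1/3}.
\end{equation}

\subsection{Firing Squad Synchronization}
We use the model of~\cite{OW,GM}. Copies of one deterministic finite automaton occupy a strongly connected directed network whose degrees are bounded by a constant $\delta\ge2$. Each copy may know which of its in-ports and out-ports are connected. One copy, the root, is activated. Every other copy stays quiescent and sends blanks until it receives a nonblank symbol.

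A solution of the \emph{firing squad} problem makes all copies enter a firing state for the first time at the same step. A solution of the \emph{wake up and report} problem makes the root enter a reporting state, but only after every copy has left the quiescent state.

\begin{theorem}\label{thm:fssp}
For every solution of either problem there is a constant $\gamma>0$ such that, for all sufficiently large $n$, the solution takes more than $\gamma n^{1/3}$ steps on some network of degree two with $n$ automata and diameter at most $300\lceil\log_2n\rceil$. In particular, no solution runs in time polynomial in the diameter and $\log n$.
\end{theorem}

\begin{proof}
Make agent $1$ the root. The automaton is then a deterministic method under Assumptions A1--A3 with a constant $b$, and \eqref{eq:range} holds for large $n$. Suppose that the root fires or reports within $T$ steps on every $G(c)$. Apply Proposition~P5 with $\mathcal S=\mathcal C^W$. The root also fires or reports within $T$ steps on $G'$. At that step $f$ is still quiescent, since $d(1,f)>T$. This violates the specification of either problem. The theorem follows from Proposition~P1 and \eqref{eq:log}.
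\end{proof}

\subsection{Size of the Termination Vector}

\begin{corollary}\label{cor:vector}
Consider an error-free method under Assumptions A1--A3. Suppose that on every network of degree two and diameter at most $300r$, with $T_G=1$, all agents terminate by iteration $\tau$ with probability at least $1/2$. Then
\[
b=\Omega\big(n/(\tau+\log n)^3\big).
\]
\end{corollary}

\begin{proof}
If $b>n/(9\cdot10^6r^3)$, the claim holds. Otherwise, Theorem~\ref{thm:main} gives $\tau>T$, and \eqref{eq:log} gives $b>n/(125\tau^3)$.
\end{proof}

\section{Remarks and Extensions}\label{sec:remarks}
This section shows that the lower bound needs both short messages and an unknown diameter. It then states the limits of the result.

\subsection{Either Resource Suffices}\label{sec:either}
The following methods are simple variants of those in~\cite{AM} and~\cite{SSP}. We include them for comparison.

\begin{proposition}[P6]
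On every network of diameter at most $D$, deterministic methods terminate appropriately:
\begin{enumerate}
\item by iteration $T_G+5D$ with messages of $2n+O(\log n)$ bits, without knowledge of $D$, and
\item by iteration $T_G+2D$ with messages of $O(\log(D+1))$ bits, if $D$ is known.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that agent $1$ knows that all criteria hold and knows a number $\rho\ge\max_jd(1,j)$. It can then flood a countdown that starts at $\rho$ and drops by one per iteration. All agents terminate when it reaches zero.

For the first method, the agents flood a vector that records whose criteria hold. The vector of agent $1$ is full at some iteration $t_1\le T_G+D$. Agent $1$ then floods a probe, and a second flooded vector records who has received it. This vector is full at agent $1$ at some iteration $t_2\le t_1+2D$. The value $\rho=t_2-t_1$ is valid.

For the second method, agent $i$ sends a counter $s_i^t$, capped at $D+1$, with $s_i^0=0$. If $B_i^t=0$, then $s_i^t=0$. Otherwise, $s_i^t$ is one more than the least previous counter of $i$ and its in-neighbors. If $s_1^t=D+1$, then $s_j^{t-d(j,1)}\ge1$ for every $j$, so all criteria hold. This value is reached by iteration $T_G+D$, and $\rho=D$ is valid.
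\end{proof}

\subsection{Learning the Diameter}
One might try to compute a diameter bound first and then use the second method. Proposition~P5 also limits this approach. Suppose that agent $1$ may announce that the diameter is at most $T$, and that a false announcement has probability zero. The network $G'$ has diameter greater than $T$. The proof of Theorem~\ref{thm:main} therefore gives, under \eqref{eq:range}, a network of diameter at most $D$ on which the announcement comes within $T$ iterations with probability at most $2^{-T}$.

\subsection{Scope of the Lower Bound}
The bound is proved without faults, so it also holds for fault-tolerant methods that are error-free and satisfy Assumptions A2 and A3.

It has three limitations. First, it counts iterations from the start. If $T_G$ is much larger than $T$, the agents can explore the network while they optimize, and the theorem gives no bound on the delay after $T_G$. Second, the network $G'$ is chosen after the seed is fixed, so the proof does not apply to methods with a positive probability of early termination. Third, the constants are large, and we do not claim that the exponent $1/3$ is optimal.

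\section{Conclusion}\label{sec:conclusion}
On directed networks, a known diameter or a termination vector of about $n$ bits lets the agents terminate with a delay proportional to the diameter. With no diameter bound and messages of polylogarithmic size, every error-free method needs polynomially many iterations on some network of logarithmic diameter. The same construction rules out firing squad synchronization of directed networks in time polynomial in the diameter. Two questions are left open here: the exact exponent, and whether a small probability of early termination removes the polynomial cost.

\end{document}
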